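\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{reminder}{Reminder}

\newcommand{\NPNP}{\mathrm{NP}^{\mathrm{NP}}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\Flog}{\mathrm{FP}^{\mathrm{NP}}[\mathrm{log}]}
\newcommand{\Fwit}{\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\mathrm{log}]}
\newcommand{\Fpoly}{\mathrm{FP}^{\mathrm{NP}}[\mathrm{poly}]}
\newcommand{\FA}{\textsc{SPR/FA}}
\newcommand{\Find}{\textsc{SPR/Nw/Find}}
\newcommand{\Exist}{\textsc{SPR/Stable/Exist}}

\title{Dichotomies and Inapproximability for\\ Student-Project-Resource Matching-Allocation Problems}
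\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matching of students to projects whose seats come from indivisible resources. Ismaili proved that deciding whether a stable matching exists is $\NPNP$-complete, and that finding a nonwasteful matching is $\Flog$-hard and in $\Fpoly$. Those reductions use unbounded capacities, project lists and compatibility sets. We strengthen both theorems.

Let $\alpha$ and $\beta$ bound the lengths of the students' and the projects' lists, $\gamma$ the number of projects compatible with a resource, $\delta$ the number of resources compatible with a project, and $\kappa$ the capacities. We show that the existence of a stable matching is $\NPNP$-complete if $\alpha,\beta,\gamma,\kappa\ge2$, $\max\{\alpha,\beta,\gamma\}\ge3$ and $\delta\ge3$, and is in NP for every other choice of bounds. In the hard cases it is even $\NPNP$-hard to tell whether a stable matching exists or at least $1/11$ of the students block every feasible matching. For unrestricted instances with $n$ students, this fraction can be raised to all but $n^{\varepsilon}$ students, for any fixed $\varepsilon>0$. We also close the gap for finding a nonwasteful matching. This problem is complete for the witness class $\Fwit$ if $\beta,\gamma,\kappa\ge2$ and $\delta\ge3$, in particular on unrestricted instances, and is solvable in polynomial time otherwise.
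\end{abstract}

\section{Model}

We recall the model of Ismaili~\cite{Ismaili} and add five parameters to it.

\begin{definition}[SPR Instance]
A student-project-resource (SPR) instance has finite sets $S$ of students, $P$ of projects and $R$ of resources.
\begin{itemize}
\item Each student $s$ has a strict preference list $\succ_s$ of acceptable projects. She prefers all of them to being unmatched, which is written $\emptyset$.
\item Each project $p$ has a strict preference list $\succ_p$ of acceptable students.
\item Each resource $r$ has an integer capacity $q_r\ge1$ and a nonempty set $T_r\subseteq P$ of compatible projects.
\end{itemize}
\end{definition}

A pair that only one side accepts can neither be matched nor block, so we take acceptability to be mutual. An acceptable pair $(s,p)$ is a \emph{contract}. The contracts are the edges of the \emph{acceptability graph} on $S\cup P$.

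\begin{definition}[Feasible Matching]
A \emph{matching} $Y$ is a set of contracts with at most one per student. We write $Y(s)\in P\cup\{\emptyset\}$ for the project of $s$ and $Y(p)$ for the set of students of $p$. The number $|Y(p)|$ is the \emph{load} of $p$. An \emph{allocation} $\mu$ gives each resource $r$ to a project of $T_r$. It \emph{supports} $Y$ if the capacities received by each project add up to at least its load. A matching is \emph{feasible} if some allocation supports it.
\end{definition}

We allow an allocation to leave resources unused. This changes nothing, since they can be handed out arbitrarily. Feasibility depends only on the loads and is preserved when loads decrease. We call this property \emph{heredity}~\cite{Goto}.

\begin{definition}[Nonwastefulness, Fairness, Stability]
Let $Y$ be feasible and let $(s,p)$ be a contract with $p\succ_sY(s)$. The contract is
\begin{itemize}
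\item a \emph{claiming pair} if the matching obtained by moving $s$ to $p$ is feasible, possibly with another allocation;
\item an \emph{envious pair} if $s\succ_ps'$ for some $s'\in Y(p)$.
\end{itemize}
In either case we say that the pair, and the student $s$, \emph{block} $Y$. A feasible matching is \emph{nonwasteful} if it has no claiming pair, \emph{fair} if it has no envious pair, and \emph{stable} if it has neither.
\end{definition}

\begin{definition}[Type]
Let $\alpha,\beta,\gamma,\delta,\kappa\in\{1,2,\dots\}\cup\{\infty\}$. An instance has \emph{type} $(\alpha,\beta,\gamma,\delta,\kappa)$ if
\begin{itemize}
\item each student lists at most $\alpha$ projects, and each project lists at most $\beta$ students;
\item each resource is compatible with at most $\gamma$ projects, and each project with at most $\delta$ resources;
\item each capacity is at most $\kappa$.
\end{itemize}
\end{definition}

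\begin{example}[\cite{KK,Ismaili}]\label{ex:E}
Instance $E$ has the lists
\[
s_a:p_a\succ p_b,\qquad s_b:p_b\succ p_a,\qquad p_a:s_b\succ s_a,\qquad p_b:s_a\succ s_b,
\]
and one unit resource compatible with both projects. The feasible loads are $(0,0)$, $(1,0)$ and $(0,1)$. The empty matching has a claiming pair. A student at her second choice claims her first, and a student at her first choice is envied by the other. Hence $E$ has no stable matching.
\end{example}

\section{The Complexity of SPR, Type by Type}

\begin{definition}[Computational problems]
Each problem receives an SPR instance.
\begin{itemize}
\item \FA: given also a matching, find an allocation that supports it, or report that there is none.
\item \Find: output a nonwasteful matching and an allocation that supports it.
\item \Exist: decide whether some matching is stable.
\end{itemize}
\end{definition}

The reductions in~\cite{Ismaili} have type $(1,\infty,\infty,\infty,\infty)$ for \Find\ and $(2,\infty,\infty,\infty,\infty)$ for \Exist. Theorems~\ref{th:nw} and~\ref{th:stable} below treat every type, and Theorem~\ref{th:gap} extends the hardness to approximate stability.

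\begin{reminder}[Complexity Classes]
Deciding whether $\exists x\,\forall y\,\neg\varphi(x,y)$ holds, for a CNF formula $\varphi$, is complete for $\NPNP=\Sigma_2^p$~\cite{Stockmeyer,Wrathall}.

A \emph{witness oracle} receives a CNF formula. It returns an arbitrary satisfying assignment if there is one, and ``no'' otherwise. A search problem is in $\Fwit$ if a polynomial-time machine solves it with logarithmically many calls to this oracle, whichever assignments are returned~\cite{BKT,JMS}. The classes $\Flog$ and $\Fpoly$ allow logarithmically and polynomially many yes/no calls, respectively. Thus $\Flog\subseteq\Fwit\subseteq\Fpoly$. Hardness for search problems refers to metric reductions: one instance is built in polynomial time, and any solution of it yields a solution of the original instance in polynomial time.
\end{reminder}

We begin with the types for which feasibility is easy.

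\begin{lemma}\label{lem:fa}
If $\min\{\beta,\gamma,\kappa\}=1$ or $\delta\le2$, then \FA\ is solvable in polynomial time.
\end{lemma}

\begin{proof}
If $\gamma=1$, give every resource to its only project. In the other cases, the requirement of a project $p$ with positive load takes the form ``$p$ receives at least $k_p$ resources from the set $R_p$''.
\begin{itemize}
\item If $\kappa=1$ or $\beta=1$, then $k_p$ is the load of $p$ and $R_p$ is its set of compatible resources.
\item If $\delta\le2$ and some compatible resource covers the load alone, then $k_p=1$ and $R_p$ is the set of such resources. If none does, then either $p$ has two compatible resources that cover the load together, and needs both, or the matching is infeasible.
\end{itemize}
Meeting such requirements is a bipartite matching problem, with $k_p$ copies of each project $p$.
\end{proof}

All our lower bounds use one construction. Its gates are those of constraint logic~\cite{HD}. We add \emph{pins}, through which a matching can fix the $x$-variables while the $y$-variables are left to the allocation.

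\begin{definition}[Network]\label{def:net}
Let $\varphi(x,y)$ be a nonempty CNF formula with no empty clause, and let $m\ge1$. By adding clauses $v\vee\neg v$, assume that every literal occurs.

We first build an acyclic circuit. It has one source node per literal, with one outgoing wire. Binary \textsc{fork} nodes copy each literal once per occurrence, binary \textsc{or} nodes compute the clauses, and binary \textsc{and} nodes compute their conjunction on an output wire. Subdivide every wire, the output wire included, by a \textsc{relay} node, which passes its input on. Then, $m-1$ times, feed an output wire into a new \textsc{fork} followed by two new \textsc{relay} nodes. There are now $m$ output wires, called \emph{ports}. Each leaves a \textsc{relay} and carries the value $\varphi(x,y)$.

The SPR instance $N(\varphi,m)$ is defined as follows.
\begin{itemize}
\item Every node is a project. Every $x$-literal has one further project, its \emph{pin}, which is not counted as a node.
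\item Every wire is a resource compatible with its ends, so a port is compatible only with its tail. The capacity is $2$ if the wire leaves an \textsc{and} or enters a \textsc{fork}, and $1$ otherwise.
\item Every variable $v$ has a resource $r_v$ of capacity $2$, compatible with its two literals. Every $x$-literal shares a unit \emph{pin resource} with its pin.
\item Every project has its own students, who list no other project and are ranked arbitrarily. There are two for an \textsc{and}, a \textsc{fork} or an $x$-literal, and one for every other project.
\end{itemize}
\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{lcccl}
\toprule
project & students & input wires & output wires & other resources\\
\midrule
$x$-literal & 2 & -- & 1 & $r_v$: 2,\ \ pin resource: 1\\
$y$-literal & 1 & -- & 1 & $r_v$: 2\\
\textsc{and} & 2 & 1, 1 & 2 & --\\
\textsc{fork} & 2 & 2 & 1, 1 & --\\
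\textsc{or} & 1 & 1, 1 & 1 & --\\
\textsc{relay} & 1 & 1 or 2 & 1 or 2 & --\\
pin & 1 & -- & -- & pin resource: 1\\
\bottomrule
\end{tabular}
\caption{The projects of $N(\varphi,m)$ and the capacities of their compatible resources.}\label{tab:net}
\end{table}

By Table~\ref{tab:net}, the network has type $(1,2,2,3,2)$. It has $c+4(m-1)$ students, where $c=O(|\varphi|)$ is the number of students of $N(\varphi,1)$. The tail of a port has a single student, so raising the capacity of a port affects none of the arguments below.

An allocation \emph{fills} a project of the network if it provides a seat for each of its students. It \emph{induces} the assignment in which $v$ is true exactly when $r_v$ goes to the positive literal. A literal that holds $r_v$ is therefore true in the induced assignment.

\begin{lemma}\label{lem:net}
The network $N(\varphi,m)$ has the following properties.
\begin{enumerate}
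\item[(a)] Given $(x,y)$, let $\mu_{x,y}$ give each $r_v$ to the true literal, each wire of value $0$ to its tail, and each wire of value $1$ to its head, leaving ports of value $1$ unused. Let it give a pin resource to the pin if the literal is true, and to the literal otherwise. Then $\mu_{x,y}$ fills every node and the pin of every true $x$-literal.
\item[(b)] If an allocation fills every node and leaves some port unused, then the assignment it induces satisfies $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A true literal holds $r_v$, and a false literal holds all its other compatible resources. Any other node of value $0$ holds all its output wires. An \textsc{and} of value $1$ holds both its inputs, and a \textsc{fork}, \textsc{or} or \textsc{relay} of value $1$ holds an input. By Table~\ref{tab:net}, this suffices in each case. The pin of a true literal holds its pin resource.

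(b) Evaluate the circuit on the induced assignment. We show, in topological order, that a wire not held by its tail $p$ has value $1$. If $p$ is a literal, it can be filled without this wire only by holding $r_v$, so it is true. If $p$ is an \textsc{and}, it must hold both its inputs. If $p$ is a \textsc{fork}, \textsc{or} or \textsc{relay}, it must hold an input. The inputs held by $p$ are not held by their own tails, so they have value $1$ by induction, and hence so does the wire. In particular, the unused port has value $1$.
\end{proof}

\subsection{The Complexity of Nonwastefulness}

The exact complexity of \Find\ lies between the two bounds of~\cite{Ismaili}.

\begin{theorem}\label{th:nw}
Fix a type $(\alpha,\beta,\gamma,\delta,\kappa)$. If $\beta,\gamma,\kappa\ge2$ and $\delta\ge3$, then \Find\ is $\Fwit$-complete on instances of this type. For every other type it is solvable in polynomial time.
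\end{theorem}

\begin{proof}
Give a student utility $j$ for the $j$th project from the bottom of her list, and $0$ for being unmatched. The \emph{welfare} of a matching is the sum of the utilities, an integer between $0$ and $|S||P|$. A feasible matching of maximum welfare is nonwasteful, because granting a claim raises the welfare. The existence of a matching of welfare at least $t$, together with a supporting allocation, is an NP question. Binary search on $t$ with a witness oracle thus returns a solution after logarithmically many calls. Hardness is Lemma~\ref{lem:nwhard} below.

For the other types, run serial dictatorship: each student in turn takes her best project that keeps the matching feasible, if there is one. The result is nonwasteful by heredity, and the running time is polynomial by Lemma~\ref{lem:fa}.
\end{proof}

\begin{lemma}\label{lem:nwhard}
\Find\ is $\Fwit$-hard on instances of type $(1,2,2,3,2)$.
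\end{lemma}

\begin{proof}
Let a machine $M$ solve a problem of $\Fwit$, and fix an input $w$. By clocking and padding, assume that $M$ runs in polynomial time and makes exactly $k=O(\log|w|)$ calls, whatever answers it receives.

For $b\in\{0,1\}^k$, a \emph{$b$-run} is a run of $M$ on $w$ in which call $i$ is answered by a satisfying assignment if $b_i=1$, and by ``no'', truthfully or not, if $b_i=0$. A $0^k$-run exists. Let $b^*$ be the lexicographically largest $b$ for which a $b$-run exists. In a $b^*$-run all answers are truthful. Otherwise we could replace the first wrong ``no'' by a satisfying assignment and answer ``no'' from then on, which would give a run for a larger string. Hence every $b^*$-run outputs a solution for $w$.

Being a $b$-run can be checked in polynomial time. The Cook--Levin construction therefore gives a CNF formula $\varphi_b(y)$ that is satisfiable exactly when a $b$-run exists, and each of whose satisfying assignments encodes such a run. Let $N_b$ be the network $N(\varphi_b,1)$, with no $x$-variables, after deleting its port. The reduction outputs the disjoint union of the $2^k$ instances $N_b$, which has polynomial size.

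Take a nonwasteful matching of the union and a supporting allocation. If $\varphi_b$ is satisfiable, then all students of $N_b$ can be seated together by Lemma~\ref{lem:net}(a). An unmatched one would have a claim, so all of them are matched. Conversely, if all students of $N_b$ are matched, then the allocation induces a satisfying assignment of $\varphi_b$ by Lemma~\ref{lem:net}(b). We can thus read off $b^*$, a $b^*$-run and its output.
\end{proof}

Under standard assumptions, neither bound of~\cite{Ismaili} is therefore tight.

\begin{corollary}
\Find\ is not in $\Flog$ unless $\mathrm{P}=\mathrm{NP}$. It is not $\Fpoly$-hard unless $\PNP=\PNP[\mathrm{log}]$.
\end{corollary}

\begin{proof}
Suppose that \Find\ is in $\Flog$. By Lemma~\ref{lem:nwhard}, so is the problem of finding a satisfying assignment when one exists. Trying the polynomially many sequences of oracle answers, and testing each output, then decides SAT in polynomial time.

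Suppose that \Find\ is $\Fpoly$-hard. By Theorem~\ref{th:nw}, each language of $\PNP$ is then decided by a machine $M$ as in the proof of Lemma~\ref{lem:nwhard}. With $k$ yes/no calls we find $b^*$ bit by bit, and one more call asks whether some $b^*$-run accepts.
\end{proof}

\subsection{The Complexity of Stability}

Our main theorem identifies the types for which stability is hard for the second level of the polynomial hierarchy. Its two cases are distinct unless $\mathrm{NP}=\mathrm{coNP}$.

\begin{theorem}\label{th:stable}
Fix a type $(\alpha,\beta,\gamma,\delta,\kappa)$. If
\begin{equation}\label{eq:hard}
\alpha,\beta,\gamma,\kappa\ge2,\qquad \max\{\alpha,\beta,\gamma\}\ge3\qquad\text{and}\qquad\delta\ge3,
\end{equation}
then \Exist\ is $\NPNP$-complete on instances of this type. For every other type it is in $\mathrm{NP}$.
\end{theorem}

\begin{proof}
The stability of a guessed matching is verified by polynomially many feasibility tests. The problem is thus in $\NPNP$, and it is in NP for the types of Lemma~\ref{lem:fa}. Any remaining type that violates~\eqref{eq:hard} has $\alpha=1$ or $\alpha,\beta,\gamma\le2$. These cases are Lemmas~\ref{lem:greedy} and~\ref{lem:222} below.

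The minimal types that satisfy~\eqref{eq:hard} are $(2,2,3,3,2)$, $(2,3,2,3,2)$ and $(3,2,2,3,2)$. For each of them, Lemmas~\ref{lem:glue} and~\ref{lem:traps} below give a polynomial-time reduction from deciding $\exists x\,\forall y\,\neg\varphi(x,y)$.
\end{proof}

A \emph{trap} is an SPR instance $G$ with $m$ distinguished resources, also called ports, such that $G$ has no stable matching, while the instance $G^-$ obtained by deleting the ports has one. Let $I(\varphi,G)$ be the union of $N(\varphi,m)$ and $G$ in which the two lists of ports are identified. A port has the capacity it has in $G$, and is compatible with its projects on both sides.

\begin{lemma}\label{lem:glue}
Let $G$ be a trap.
\begin{enumerate}
\item[(a)] If $\exists x\,\forall y\,\neg\varphi(x,y)$, then $I(\varphi,G)$ has a stable matching.
\item[(b)] Otherwise, let $Y$ be any feasible matching of $I(\varphi,G)$. Its restriction to $G$ is feasible in $G$, and every pair that blocks this restriction in $G$ also blocks $Y$. In particular, $Y$ is not stable.
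\end{enumerate}
\end{lemma}

\begin{proof}
Write $N=N(\varphi,m)$.

(a) Fix $x$ such that $\varphi(x,\cdot)$ is unsatisfiable. Let $Y_x$ match all students of $N$ except those of the pins of false $x$-literals. It is feasible in $N$ by Lemma~\ref{lem:net}(a).

Consider any allocation of $N$ that supports $Y_x$. The pin of a true $x$-literal holds the pin resource, so the literal needs $r_v$ for its two students. The opposite literal then needs both its wire and its pin resource, which leaves no seat for its pin. Hence no student can be added to $Y_x$. The unmatched students list only empty projects, so $Y_x$ is stable in $N$. Moreover, the allocation fills every node and induces $x$ on the $x$-variables. By Lemma~\ref{lem:net}(b), it uses every port.

Let $Y$ be the union of $Y_x$ and a stable matching of $G^-$. It is feasible and fair. A claim by a student of $N$ would be a claim against $Y_x$ in $N$. A move by a student of $G$ leaves $Y_x$ in place, so all ports stay with $N$, and her claim would be a claim in $G^-$. Thus $Y$ is stable.

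(b) We first show that every feasible matching of $N$, whichever students it leaves out, is supported by an allocation that uses no port. Let $\mu$ support the matching, and let $x$ be the assignment that $\mu$ induces on the $x$-variables. Choose $y$ with $\varphi(x,y)=1$. Let $\mu'$ agree with $\mu$ on the pin resources and with $\mu_{x,y}$ on all other resources. Then $\mu'$ uses no port, and it supports the matching:
\begin{itemize}
\item A pin holds the same resources as under $\mu$.
\item A true $x$-literal holds $r_v$, so it is filled.
\item A false $x$-literal did not hold $r_v$ under $\mu$, and it holds its wire under $\mu'$. So it holds every resource that it held under $\mu$.
\item Every other project is filled, by Lemma~\ref{lem:net}(a).
\end{itemize}
It follows that a matching of $I(\varphi,G)$ is feasible if and only if its two restrictions are feasible in $N$ and in $G$. Claiming pairs in $G$ therefore remain claiming pairs in $I(\varphi,G)$. Envious pairs do not depend on resources, so they remain too.
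\end{proof}

\begin{lemma}\label{lem:traps}
For each of the types $(2,2,3,3,2)$, $(2,3,2,3,2)$ and $(3,2,2,3,2)$, there is a trap $G$ with one port and at most six students such that $I(\varphi,G)$ has this type for every $\varphi$.
\end{lemma}

\begin{proof}
The traps are built from the instance $E$ of Example~\ref{ex:E}, and all their resources have capacity $1$. The network has type $(1,2,2,3,2)$ and adds one compatible project to the port. The types can thus be read from the descriptions.

\emph{Type $(2,2,3,3,2)$.} Take $G=E$, with its resource as the port. Without the port, the empty matching is stable.

\emph{Type $(2,3,2,3,2)$.} Add to $E$ a project $z$, a student $s^*:z\succ p_a$, and a port compatible only with $z$. Project $z$ lists only $s^*$, and $p_a$ puts $s^*$ at the top of its list.

In $G$, student $s^*$ claims $z$ unless she is matched to it. If she is, what remains is $E$, which has a blocking pair. In $G^-$, match $s^*$ to $p_a$ and leave the others unmatched. Project $z$ has no resource, and the only seat is taken by the favourite student of $p_a$. This matching is stable.

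\emph{Type $(3,2,2,3,2)$.} Take three copies $E^0,E^1,E^2$ of $E$ and a new project $z$ with the list $s_a^1\succ s_a^2$. These two students put $z$ at the top of their lists. Replace the resource of $E^0$ by two resources $r_a,r_b$ with $T_{r_a}=\{z,p_a^0\}$ and $T_{r_b}=\{z,p_b^0\}$. Add a port compatible only with $z$.

Consider a feasible matching of $G$. If $s_a^i$ is not at $z$ for some $i\in\{1,2\}$, then the argument of Example~\ref{ex:E} gives a blocking pair inside $E^i$. Otherwise $z$ has load $2$, for which any two of its three resources are necessary and sufficient. The feasible loads of $(p_a^0,p_b^0)$ are then exactly $(0,0)$, $(1,0)$ and $(0,1)$, and the same argument gives a blocking pair inside $E^0$.

In $G^-$, match $s_a^i$ to $z$ and $s_b^i$ to $p_b^i$ for $i=1,2$. These four students have their first choices. Project $z$ needs both $r_a$ and $r_b$, so the projects of $E^0$ are empty and cannot be claimed. This matching is stable.
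\end{proof}

It remains to prove the two upper bounds that do not follow from Lemma~\ref{lem:fa}. Call a set of contracts \emph{acyclic} if it has a linear order in which every student and every project meets its own contracts from best to worst.

\begin{lemma}\label{lem:greedy}
Let $X'$ be the set of all contracts in some components of the acceptability graph, and suppose that $X'$ is acyclic. Every feasible matching disjoint from $X'$ can be extended, by contracts of $X'$, to a feasible matching that no pair of $X'$ blocks. In particular, every instance with $\alpha=1$ has a stable matching.
\end{lemma}

\begin{proof}
Scan $X'$ in order, and add $(s,p)$ whenever $s$ is unmatched and the result is feasible. Let $Y$ be the final matching, and let $(s,p)\in X'$ satisfy $p\succ_sY(s)$. Let $Y'$ be the matching at the time when $(s,p)$ was scanned. Student $s$ was unmatched in $Y'$, so $Y'\cup\{(s,p)\}$ is infeasible. By heredity, $(s,p)$ is not a claiming pair of $Y$, and nobody joined $p$ later in the scan. Hence $p$ prefers all of $Y(p)$ to $s$, and $(s,p)$ is not an envious pair.

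If $\alpha=1$, concatenating the lists of the projects shows that the set of all contracts is acyclic. Start from the empty matching.
\end{proof}

When $\alpha=\beta=\gamma=2$, testing feasibility is still NP-hard in general, by Lemma~\ref{lem:net}. However, we show that every obstruction to stability lies in a part of the instance where feasibility is easy.

\begin{lemma}\label{lem:222}
\Exist\ is in $\mathrm{NP}$ on instances of type $(2,2,2,\infty,\infty)$.
\end{lemma}

\begin{proof}
The components of the acceptability graph are paths and cycles. A cycle is a \emph{ring} if it can be written $p_1,s_1,\dots,p_k,s_k$, with indices modulo $k$, so that
\[
s_i:p_i\succ p_{i+1}\qquad\text{and}\qquad p_{i+1}:s_i\succ s_{i+1}\qquad\text{for all }i.
\]
We call $p_{i+1}$ the \emph{successor} of $p_i$. The contracts outside rings form an acyclic set. Indeed, draw an arc from the better to the worse contract of each student or project that has two. A directed cycle of such arcs must go once around a cycle component, and that component is then a ring.

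The \emph{resource graph} is the multigraph on $P$ with one edge or loop $T_r$ for each resource $r$. We call its components \emph{blocks}. A matching is feasible exactly when its loads can be supported on each block separately. A block is \emph{short} if it is a tree (with no loops or parallel edges) and all its projects lie on rings. A short block is \emph{closed} if it contains the successor of each of its projects.

A closed block consists of the projects of some whole rings. Together with its resources and the students of these rings, it forms a subinstance that shares nothing with the rest. We will prove the following claim.

\medskip\noindent
\emph{Claim. An instance with no closed block has a stable matching.}
\medskip

By the claim, an instance has a stable matching if and only if each of its closed blocks has one. On a tree, feasibility is decided in polynomial time as follows. Take a leaf. Give it its edge if it still needs seats, and give the edge to its neighbour otherwise. Delete the leaf and repeat, and check all loads at the end. Hence one stable matching per closed block is a certificate that can be verified in polynomial time. We now prove the claim in three steps.

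\emph{Step 1: a fair matching on the rings.} In each short block, choose a project whose successor is outside the block. Let $Z$ be the set of chosen projects. Match every ring student to her second choice, unless it belongs to $Z$, and leave everyone else unmatched. This matching is fair, since every matched student is the favourite of her project.

It is also feasible. All loads are at most $1$. In a block that contains a cycle, possibly a loop or two parallel edges, each project can receive a distinct incident edge. A block that is a tree has a project of load $0$, which is either in $Z$ or on no ring. Root the tree there, and give every other project the edge to its parent.

\emph{Step 2: removing the claims on the rings.} Let $\mathcal F$ be the set of feasible and fair matchings that match only ring students, and in which every unmatched ring student has her second choice in $Z$. By Step~1, $\mathcal F$ is nonempty. Choose $Y\in\mathcal F$ of maximum welfare, as defined in the proof of Theorem~\ref{th:nw}.

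Suppose that a ring contract $(s,p)$ is a claiming pair of $Y$, and let $Y'$ be the feasible matching obtained by moving $s$ to $p$. It has larger welfare and no new unmatched student, so it cannot be fair. When one student moves to a project that she prefers, any new envy is directed at her. Thus $s$ is the less preferred student of $p$, say $(s,p)=(s_i,p_i)$, and $s_{i-1}$ envies her. Since $p_i$ is the second choice of $s_{i-1}$, this student is unmatched in $Y$. Therefore $p_i\in Z$, and $p_{i+1}$ is outside the block $B$ of $p_i$.

Let $Y''=Y\cup\{(s_{i-1},p_i)\}$. As $Y(s_i)\in\{p_{i+1},\emptyset\}$, the loads of $Y''$ agree with those of $Y'$ on $B$, and with those of $Y$ on all other blocks. So $Y''$ is feasible. It is fair because $s_{i-1}$ is the favourite of $p_i$. Thus $Y''$ is a member of $\mathcal F$ with larger welfare than $Y$, a contradiction. Hence no ring contract blocks $Y$.

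\emph{Step 3: the other students.} Extend $Y$ by Lemma~\ref{lem:greedy}, with $X'$ the set of contracts outside rings. No pair of $X'$ blocks the result. The assignment on the rings is unchanged, so there is still no envy there. The other loads have only grown, so by heredity there is still no claim there. The result is stable.
\end{proof}

\subsection{The Complexity of Approximate Stability}

When stability cannot be attained, one may ask for a matching that few students block. A single network can control many traps, or one very large trap, so this relaxation is also hard for the second level.

\begin{theorem}\label{th:gap}
In each of the following settings, it is $\NPNP$-hard to distinguish instances that have a stable matching from instances with the stated property.
\begin{enumerate}
\item[(a)] For any fixed type satisfying~\eqref{eq:hard}: every feasible matching is blocked by at least $|S|/11$ students.
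\item[(b)] For unrestricted instances and any fixed $\varepsilon>0$: every feasible matching is blocked by all but at most $|S|^{\varepsilon}$ students.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\varphi$, let $c$ be the number of students of $N(\varphi,1)$. We output $I(\varphi,G)$ for a suitable trap $G$. If $\exists x\,\forall y\,\neg\varphi(x,y)$, this instance has a stable matching by Lemma~\ref{lem:glue}(a). Suppose otherwise, so that Lemma~\ref{lem:glue}(b) applies.

(a) Let $G$ consist of $c$ disjoint copies of the appropriate trap of Lemma~\ref{lem:traps}, each with its own port. The type of $I(\varphi,G)$ is the same as for one copy, and $|S|\le c+4(c-1)+6c<11c$. In every feasible matching, each of the $c$ copies contains a blocking student.

(b) Let $G$ be the trap of Lemma~\ref{lem:big} below, with $k=(c+6)^{\lceil1/\varepsilon\rceil}$. The network $N(\varphi,2)$ has $c+4$ students. In every feasible matching, at most $c+6\le k^{\varepsilon}\le|S|^{\varepsilon}$ students therefore fail to block.
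\end{proof}

\begin{lemma}\label{lem:big}
For every $k\ge2$, one can build in time polynomial in $k$ a trap with two ports and $2k$ students, in which every feasible matching is blocked by at least $2k-2$ students.
\end{lemma}

\begin{proof}
There are two teams $t\in\{1,2\}$. Team $t$ has students $s^t_1,\dots,s^t_k$, a \emph{home} project $h^t$, and $k$ \emph{rows} of projects. Row $j$ consists of $g^t_{j,1},\dots,g^t_{j,k}$.
\begin{itemize}
\item Student $s^t_i$ lists the projects of her team row by row, from row $1$ to row $k$, and then $h^t$. Within row $j$ she ranks $g^t_{j,i}$ first.
\item Each project lists the students of its team, and $g^t_{j,i}$ ranks $s^t_i$ last. All unspecified comparisons are arbitrary.
\item Row $j$ of team $t$ has a unit resource $\rho^t_j$. It is compatible with the projects of this row and with the home $h^{3-t}$ of the other team.
\item Each home has its own port, of capacity $k$, compatible with no other project.
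\end{itemize}

Without the ports, match every student to her home. This is feasible, and it is fair because all rows are empty. If a student of team $t$ moves, the home $h^{3-t}$ still needs all of $\rho^t_1,\dots,\rho^t_k$, so she cannot get a seat in a row. The matching is stable.

With the ports, a matching is feasible exactly when each row holds at most one student. Take such a matching, and a student $s^t_i$ who does not block it. She sits in a row, since otherwise one of the $k$ rows of her team would be empty and she would have a claim there. If her row is $j$, she sits at $g^t_{j,i}$, since otherwise she would claim that project. Every teammate in a later row then envies her. Hence each team has at most one student who does not block.
\end{proof}

\section{Related Work}

The closest work is that of Ismaili~\cite{Ismaili}, whose lower bounds go through strongly hard number partitioning problems. We know of no earlier improvement of the two theorems strengthened here. The idea of stabilizing Example~\ref{ex:E} by keeping its resource busy elsewhere, which is our first trap, comes from that paper. Liu, Yahiro and Yokoo~\cite{LYY} study strategyproof mechanisms for the same model, and Goto et al.~\cite{Goto} study them under general hereditary constraints.

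Stability in SPR corresponds to the strong stability of Kamada and Kojima~\cite{KK}. Aziz, Baychkov and Bir\'o~\cite{ABB} proved that its existence is NP-complete for disjoint regional caps and for divisible budgets. Our second trap borrows their device of one extra student of top priority. Their hard instances are SPR instances of type $(\infty,\infty,2,1,1)$, so NP cannot be replaced by P throughout Theorem~\ref{th:stable} unless $\mathrm{P}=\mathrm{NP}$.

Hamada and Miyazaki~\cite{HM} separated the polynomial from the NP-complete cases for regional caps, by list lengths and region sizes. Our parameters $\alpha,\beta,\gamma$ follow theirs, and Lemma~\ref{lem:greedy} extends their greedy algorithms for lists of length one. The closed blocks of Lemma~\ref{lem:222} play the role of the $2\times2$ subinstances in their algorithm for disjoint regions with parameters $(2,2,2)$. Feasibility is easy in the models of~\cite{ABB,HM}, so the boundary between NP and $\NPNP$ does not arise there. We do not determine which of the types that violate~\eqref{eq:hard} are polynomial and which are NP-complete. Second-level hardness is also known in a different model, stable matching with diversity constraints, by Chen, Ganian and Hamm~\cite{CGH}.

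The simulation of Boolean gates by orienting edges of weights $1$ and $2$ is due to Hearn and Demaine~\cite{HD}, and related gadgets show the hardness of graph balancing~\cite{EKS}. In those problems the constraint at every vertex is fixed. Here a matching may leave any gate underfilled, and the pins are designed so that Lemma~\ref{lem:glue}(b) holds regardless. Witness oracles were studied by Buss, Kraj\'{\i}\v{c}ek and Takeuti~\cite{BKT}, and the complexity of finding maximal or minimal solutions by Chen and Toda~\cite{CT} and by Janota and Marques-Silva~\cite{JMS}. The lexicographically largest answer string in Lemma~\ref{lem:nwhard} is a standard tool of this area, going back to Krentel~\cite{Krentel}.

\end{document}
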